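# A Randomized $N^{(1/2+o(1))/\varepsilon}$-Time Algorithm That Finds $\lfloor(1-\varepsilon)\mathrm{OPT}\rfloor$ Points in a Problem of Searching for the Largest Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ points of $\mathbb R^q$, one seeks a largest subset whose quadratic variation is within a given bound. We give a randomized algorithm that, for small fixed $\varepsilon$, finds a feasible subset of at least $\lfloor(1-\varepsilon)\mathrm{OPT}\rfloor$ points in time $O_\varepsilon(qN^2+N^{1/(2\varepsilon)+O(\varepsilon^{-0.9})})$. As $\varepsilon\to0$, this halves the exponent given by centroid sampling. The same time suffices for a $(1+\varepsilon)$-approximation of the $M$-Variance problem. The rounding can be removed at the cost of a larger exponent and a minimum-weight clique computation. Conversely, any algorithm with the unrounded guarantee solves such a clique problem.

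**Outline.** Introduction. 1. Problem formulation and related results. 2. Problem complexity. 3. Approximation algorithm. Conclusion, open problems.

## Introduction

**The subject** of this paper is the subset search problem of Ageev, Kel'manov, Pyatkin, Khamidullin and Shenmaier [1], with the dimension as part of the input.

**The goal** is to raise their guarantee of one half of the optimum to almost all of it, with a smaller exponent than known approximation schemes have.

**The motivation** is the task of separating one large compact group from arbitrarily many outliers. The standard schemes for this task guess at least $1/\varepsilon$ points of the group and pay a factor $N$ for each. We show that half of this exponent can be saved.

## 1. Problem formulation and related results

Put $d(y,z)=\|y-z\|^2$. For a finite list of points $X$ with centroid $c(X)$, put
$$f(x,X)=\sum_{y\in X}d(x,y),\qquad F(X)=f(c(X),X).$$

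**Problem 1.** *Given* a set $\mathcal Y$ of $N$ points in $\mathbb R^q$ and $\alpha\in(0,1)$. *Find* a largest $\mathcal C\subset\mathcal Y$ with $F(\mathcal C)\le A:=\alpha F(\mathcal Y)$.

**Problem 2 ($M$-Variance).** *Given* $\mathcal Y$ and an integer $m$. *Find* an $m$-element subset that minimizes $F$.

Denote the optimal values by $M^*$ and $F_m$. We use the standard identities
$$f(x,X)=F(X)+|X|\,d(x,c(X)),\qquad |X|F(X)=\sum_{\{y,z\}\subseteq X}d(y,z).\tag{1}$$
An *$s$-mean* of $X$ is the average of $s$ points of $X$, with repetitions allowed. If the points are drawn independently and uniformly, their average $a$ satisfies
$$\mathbb E\,d(x,a)=d(x,c(X))+\frac{F(X)}{s|X|}.\tag{2}$$
Keeping the $m$ points of an optimal subset that are nearest to its centroid gives, as in [1, Statement 2],
$$F_m\le \frac m{M^*}A\qquad(m\le M^*).\tag{3}$$

### Known results

1. Problem 1 is strongly NP-hard and has a $1/2$-approximation in time $O(N^2(q+\log N))$ [1].
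2. Khandeev [2] gave a polynomial-time approximation scheme for Problem 1. Its full text was not available to me, so I do not quote its exponent.
3. Shenmaier [3] gave a $(1+\varepsilon)$-approximation for Problem 2 in time $O(qN^{2/\varepsilon+1}(9/\varepsilon)^{3/\varepsilon})$.
4. Identity (2) is the sampling lemma of Inaba, Katoh and Imai [4]. By (1) and (2), trying all $t$-means as centers gives a $(1+1/t)$-approximation for Problem 2 in time $O_t(qN^{t+1})$. By (3), it also gives $\lfloor tM^*/(t+1)\rfloor$ feasible points in Problem 1. This is the best exponent I know of for either guarantee.

### New results

Let $t$ be a sufficiently large integer. The algorithms below work in the real RAM and succeed with probability at least $3/4$. The bounds omit an additive $O(qN^2)$ and factors depending only on $t$.

| Problem | Guarantee | Time |
|---|---|---|
| 1 | $\lfloor tM^*/(t+1)\rfloor$ points | $N^{t/2+O(t^{0.9})}$ |
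| 1, if $M^*>t$ | ratio $t/(t+1)$ | $N^{0.62t}$ |
| 1 | ratio $t/(t+1)$ | $N^{0.62t}$ plus finding minimum-weight cliques of sizes at most $t$ |
| 2 | ratio $1+1/t$ | $N^{t/2+O(t^{0.9})}$ |

The gain is asymptotic in $t$. No speed-up is claimed for small $t$.

The proof uses the double counting of Kővári, Sós and Turán [5], in the sampling form known as dependent random choice [6]. The halving was suggested by the clique counts of Alon and Shikhelman [7] for graphs with no large complete bipartite subgraph. The use of a dense spherical cap in Lemma 2(i) is familiar from data-dependent hashing [8].

## 2. Problem complexity

The next statement explains the clique term in the table.

**Statement 1.** *Let a complete graph on $N>t\ge2$ vertices have integer edge weights in $[0,W]$, where $W\ge1$. Deciding whether some $t$ vertices span weight at most $\Theta$ reduces to approximating an $N$-point integer instance of Problem 1 with any ratio greater than $(t-1)/t$. The reduction takes polynomial time, of degree independent of $t$.*

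**Proof.** We may assume $0\le\Theta\le\binom t2W$. Give each edge $uv$, $u<v$, its own coordinate. In it, the point $y_u$ has entry $1$, the point $y_v$ has entry $-w_{uv}$, and all other points have entry $0$. Using private coordinates and a greedy decomposition into squares, raise every squared norm to $H=NW^2$.

Then $d(y_u,y_v)=2H+2w_{uv}$. By (1), a subset $\mathcal C$ spanning weight $w(\mathcal C)$ has
$$F(\mathcal C)=(|\mathcal C|-1)H+2w(\mathcal C)/|\mathcal C|.$$
Take $A=(t-1)H+2\Theta/t<tH$. No subset of more than $t$ points is feasible, so $\alpha=A/F(\mathcal Y)\in(0,1)$. A $t$-subset is feasible exactly when its weight is at most $\Theta$. If one exists, the approximation algorithm must return $t$ points. ∎

No numerical lower bound is inferred from this reduction. The hypothesis that minimum-weight cliques require brute-force time has been refuted [9].

## 3. Approximation algorithm

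### The idea of the algorithm

By (3), it is enough to approximate Problem 2. We try to reconstruct a bounded-size sample of an optimal cluster from its rounded table of distances. Each unknown point has a set of possible positions, and fixing one point filters the other sets.

If filtering removes many points, later guesses become cheaper. If it removes few, then many points have common near neighbors, and a random mean of such neighbors leads to a different cluster that is good enough.

### The algorithm

Throughout, $\varepsilon$ is below a sufficiently small absolute constant, and $1/(2\varepsilon)\le m\le N$. Constants in $O(\cdot)$ without a subscript are absolute. Put
$$\gamma=\varepsilon^{1/9},\quad \eta=\gamma^4,\quad \nu=\varepsilon^2,\quad \xi=\gamma\nu/5,\quad s_0=\lceil4/\eta^2\rceil=\lceil4\gamma/\varepsilon\rceil,$$
$$K_0=\lceil\varepsilon^{-5}\rceil,\qquad L=\lceil K_0^2\log_2N\rceil,\qquad L_1=8L/\nu,$$
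$$\lambda(m,\varepsilon)=\int_0^1\frac{\zeta\,d\zeta}{\zeta/m+\varepsilon}\le\frac1{2\varepsilon},\qquad J=\lambda(m,\varepsilon)+\varepsilon^{-0.9}.$$
To *test* a point $x$ means to record the $m$ points of $\mathcal Y$ nearest to $x$ as a candidate. All ties are broken in a fixed way.

**Algorithm $\mathcal A(m,\varepsilon)$.**

**Input:** $\mathcal Y$, $m$, $\varepsilon$.

**Step 1.** Form $\mathcal Y'$ by keeping each point independently with probability $\min(1,K_0/m)$.

For every $s_0$-mean $x_0$ of $\mathcal Y$ and every $y^0\in\mathcal Y\setminus\{x_0\}$, move the origin to $x_0$, scale so that $\|y^0\|=1$, and perform Steps 2–4.

**Step 2.** Let $\mathcal D=\{y\in\mathcal Y:\|y\|<1-\eta\}$. If $|\mathcal D|\le m$, test $\frac1m\big(\sum_{y\in\mathcal D}y+(m-|\mathcal D|)a\big)$ for every $s_0$-mean $a$ of $\mathcal Y$.

**Step 3.** Let $Z=\{z\in\mathcal Y':\|z\|\le1\}$. Run the following search for every $K\le2K_0$ and every table $(\Gamma_{ij})_{0\le i,j\le K}$ of integers in $[0,4/\xi]$.

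A *state* consists of a set $R$ of $n$ open indices, a list $I$ of $K-n$ fixed points, and sets $Z_j$ for $j\in R$. Initially $R=\{1,\dots,K\}$ and $Z_j=\{z\in Z:\lfloor\|z\|^2/\xi\rfloor=\Gamma_{0j}\}$. For distinct $i,j\in R$ and $y\in Z_i$, put
$$Z_j(i,y)=\{z\in Z_j:\lfloor d(y,z)/\xi\rfloor=\Gamma_{ij}\}.$$
The *$(i,j)$-order* lists $Z_i$ by nonincreasing $|Z_j(i,y)|$. A *move of rank $\ell$* takes the $\ell$-th point $y$ in some $(i,j)$-order. It appends $y$ to $I$, deletes $i$ from $R$, and replaces every remaining $Z_{j'}$ by $Z_{j'}(i,y)$.

Explore all sequences of moves whose ranks have product at most $N^JL_1^K$.

**Step 4.** In each state reached, test $\frac1K\big(\sum_{u\in I}u+na\big)$ for every $s_0$-mean $a$ of $\mathcal Y$. If $n\ge2$, put $p=-\frac1{n-1}\sum_{u\in I}u$ and form these *trial points*:

- the origin, and $p+\frac\gamma{18}(y-p)$ for every $y\in Z$;
- for every nonempty $Z_j(i,y)$ and every $s\le\lceil2/\nu\rceil$, a batch of $\lceil24/\nu\rceil$ independent random $s$-means of $Z_j(i,y)$.

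For each trial point $a$, test
$$x(a)=\frac{\sum_{u\in I}u+(n-1)a}{K-1}.$$
If $m\le K_0$, also record all $m$-subsets of the union of $I$ and the $L$ points of $Z$ nearest to $x(a)$ (all of $Z$ if $|Z|<L$).

**Output:** a candidate with the smallest value of $F$.

### Auxiliary statements

Call a candidate *good* if its value is at most $(1+\varepsilon)F_m$. Fix an optimal $m$-set $B$ and put $c=c(B)$. By (2), some $s_0$-mean $x_0$ of $B$ has $d(x_0,c)\le F(B)/(ms_0)$. We analyze the iteration with this $x_0$ and with $y^0$ a point of $B$ farthest from it.

In this iteration $B$ lies in the unit ball, $V:=F(B)/m\le1$, and $\|c\|\le\eta/2$. No point outside $B$ is closer to $c$ than $y^0$, since an exchange would then decrease $F$. Hence
$$\|z\|\ge1-\eta\qquad(z\in\mathcal Y\setminus B).\tag{4}$$
By (1), testing any $x$ with $d(x,c)\le\varepsilon V$ gives a good candidate.

**Statement 2.** *If $V\le\gamma$, Step 2 records a good candidate.*

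**Proof.** By (4), $\mathcal D\subseteq B$. Every point of $B\setminus\mathcal D$ is at squared distance at least $1/2$ from $c$, so there are at most $2Vm$ such points. Some $s_0$-mean of them is within squared distance $1/s_0$ of their centroid. The corresponding tested point has $d(x,c)\le4V^2/s_0\le\varepsilon V$. ∎

From now on assume $V>\gamma$. Then $3\nu\le\gamma\varepsilon V$.

Let $T=B\cap\mathcal Y'=\{y_1,\dots,y_K\}$ and $\varphi_{x,r}(y)=\max(0,r-d(x,y))$.

**Statement 3.** *With probability at least $0.85$, both of the following hold.*

*(i) We have $1/(2\varepsilon)\le K\le2K_0$, and $K\ge K_0/2$ if $m>K_0$. For all $\|x\|\le2$ and $0\le r\le9$, the averages of $\varphi_{x,r}$ over $T$ and over $B$ differ by at most $\nu$.*

*(ii) If $m>K_0$, every closed ball that is centered at a possible point $x(a)$ and contains $L$ points of $\mathcal Y'$ contains at least $m$ points of $\mathcal Y$.*

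**Proof.** If $m\le K_0$, then $T=B$ and there is nothing to prove. Let $m>K_0$.

(i) We use two standard inequalities for expected suprema of absolute values of sums [10, Lemma 6.3 and Theorem 4.12]. Symmetrization bounds a centered sum of independent terms by twice the uncentered sum with independent random signs $\sigma_y$. Contraction removes from the signed sum a 1-Lipschitz function vanishing at $0$, at the cost of another factor 2. They give
$$\mathbb E\sup_{x,r}\Big|\sum_T\varphi_{x,r}-\frac{K_0}m\sum_B\varphi_{x,r}\Big|
\le4\,\mathbb E\sup_{x,r}\Big|\sum_{y\in T}\sigma_y\big(r-\|x\|^2-\|y\|^2+2\langle x,y\rangle\big)\Big|\le56\sqrt{K_0}.$$
By the Markov and Chebyshev inequalities, with probability at least $0.9$ both the left-hand supremum and $|K-K_0|$ are $O(\sqrt{K_0})$. The averages then differ by $O(K_0^{-1/2})\le\nu$.

(ii) For our fixed $x_0$, a point $x(a)$ is determined by $K$, $n$, $s$, the type of $a$, and at most $3K_0$ input points. So it belongs to a family of at most $N^{4K_0}$ points that does not depend on $\mathcal Y'$. For one such point, its $m-1$ nearest input points include $L$ sampled points with probability at most $(eK_0/L)^L\le N^{-K_0^2}$. A union bound finishes the proof. ∎

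Fix a sample satisfying (i) and (ii). Apply (i) with $r=9$, first to pairs $\pm x$ with $\|x\|=2$ and then to $x=c$. This gives
$$\|c(T)-c\|\le\nu,\qquad \|c(T)\|\le\eta,\qquad F(T)\le f(c,T)\le K(V+\nu).\tag{5}$$

Consider the search with this $K$ and with $\Gamma_{ij}=\lfloor d(y_i,y_j)/\xi\rfloor$, where $y_0=0$. A state is *true* if every move so far has fixed $y_i$ at index $i$. In a true state, $y_j\in Z_j$ for all open $j$.

A set $Z_j$ with more than $L_1$ points contains a point outside $T$, hence outside $B$. By (4) and the initial filtering,
$$|Z_j|>L_1\ \Longrightarrow\ 1-3\eta\le\|z\|^2\le1\quad\text{for all }z\in Z_j.\tag{6}$$

For a true state with $n\ge\gamma K$, define
$$w(z)=\frac{f(z,I)}{n-1},\qquad b(y,z)=\frac{d(y,z)+w(y)+w(z)}2,\qquad P=\sum_{\{u,u'\}\subseteq I}d(u,u').$$
By (1), every $n$-set $X$ disjoint from $I$ satisfies
$$K\,F(I\cup X)=P+\sum_{y\ne z\in X}b(y,z).\tag{7}$$
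Here and below, sums over distinct elements run over ordered pairs. Put $E=\varepsilon VK^2$, and define a threshold $\tau$ and gaps $g_{ij}$ by
$$P+n(n-1)\tau=KF(T)+(1-\gamma)E,\qquad g_{ij}=\tau-b(y_i,y_j).$$
By (7),
$$\sum_{i\ne j\in R}g_{ij}=(1-\gamma)E.\tag{8}$$
Since $(n-1)p=\sum_{j\in R}y_j-Kc(T)$, we have $\|p\|\le2$. Thus all trial points $a$ and all points $x(a)$ have norm at most 2.

Call $a$ a *certificate* if at least $L$ points $z\in Z$ satisfy $d(z,a)+w(z)\le\tau$.

**Lemma 1.** *In a true state, Step 4 records a good candidate if $n<\gamma K$. It also does so if $n\ge\gamma K$ and some trial point is a certificate.*

**Proof.** Let $n<\gamma K$. Choose an $s_0$-mean within distance $1/\sqrt{s_0}$ of the centroid of the open points $y_j$ (any mean if $n=0$). The tested point has
$$\|x-c\|\le\gamma/\sqrt{s_0}+\nu\le\sqrt{\gamma\varepsilon}\le\sqrt{\varepsilon V}.$$

Now let $n\ge\gamma K$ and let $a$ be a certificate. Put $x=x(a)$ and $Q=f(x,I)$. The point $x$ is the centroid of $I$ together with $n-1$ copies of $a$. So (1) gives
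$$(n-1)\big(d(z,a)+w(z)\big)=(K-1)d(z,x)+(n-1)d(a,x)+Q,$$
$$P=(K-n)Q-(n-1)^2d(a,x).$$
Consequently, for every $z$,
$$P+(n-1)^2\big(d(z,a)+w(z)\big)=(K-1)\big((n-1)d(z,x)+Q\big).\tag{9}$$
Let $U$ consist of the $L$ points of $Z$ nearest to $x$. By (9), all of them satisfy $d(z,a)+w(z)\le\tau$.

*Case $m\le K_0$.* Here $T=B$ and $K=m$. Put $U'=U\setminus I$, so that $|U'|\ge3K_0$. By (1), the average of $b$ over distinct pairs of $U'$ is
$$\frac{F(U')}{|U'|-1}+\operatorname{avg}_{U'}w\le\tau+\frac1{|U'|-1}\le\tau+\nu.$$
Average (7) over the $n$-subsets $X$ of $U'$. Some recorded candidate has value at most $m(V+(1-\gamma)\varepsilon V+\nu)$, so it is good.

*Case $m>K_0$.* Put $r=\max_{z\in U}d(z,x)\le9$. By (9) and the definition of $\tau$,
$$(K-1)\big((n-1)r+Q\big)\le KF(T)+(1-\gamma)E.$$
By Statement 3(ii), the ball $d(\cdot,x)\le r$ contains at least $m$ input points. Take the points of $B$ in this ball and complete them to an $m$-set $\mathcal C$ inside it. Statement 3(i), the inclusion $I\subseteq T$, and (5) give
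$$\frac{f(x,\mathcal C)}m\le r-\operatorname{avg}_B\varphi_{x,r}\le\frac{nr+Q}K+\nu\le V+(1-\gamma)\varepsilon V+2\nu+O(1/K_0).$$
The right side is at most $(1+\varepsilon)V$, so testing $x$ gives a good candidate. ∎

A true state with $n\ge\gamma K$ is *favorable* if a deterministic trial point is a certificate, or if for some $i,j,y,s$ of Step 4 a random $s$-mean of $Z_j(i,y)$ is a certificate with probability at least $\nu/8$. In a favorable state, a good candidate is recorded with probability at least $1-e^{-3}>0.95$.

For open $i$, let $\ell_i$ be the least rank of $y_i$ in the $(i,j)$-orders, $j\in R\setminus\{i\}$. A true state is *hard* if $n\ge\gamma K$, it is not favorable, and $\ell_i>L_1$ for all open $i$. In a hard state put
$$\kappa_i=\log_N(\ell_i/L_1),\qquad g'_{ij}=g_{ij}-2\nu.$$
Note that $0<\kappa_i\le\log_N|Z_i|$.

**Lemma 2.** *In a hard state, for distinct open $i,j$, we have $g'_{ij}\le1$. Moreover, $D=|Z_j(i,y_i)|$ satisfies the following.*

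*(i) If $g_{ij}\ge\gamma$, then $D\le L_1$.*

*(ii) If $2\nu<g_{ij}<\gamma$, then $D\le L_1$ or $D\le|Z_j|\,N^{-2(1-2\gamma)g'_{ij}\kappa_i}$.*

**Proof.** All points of one open set have the same rounded distances to the fixed points. So $w$ varies on that set by at most $\xi K/(n-1)\le2\xi/\gamma$. Therefore
$$b(y,z)\le\tau-g_{ij}+\nu/2\qquad(y\in Z_i,\ z\in Z_j(i,y)).\tag{10}$$
The origin is not a certificate, and each open set has more than $L$ points. Hence each contains a point with $w>\tau-1$, and
$$w\ge\tau-1-\nu\quad\text{on all open sets}.\tag{11}$$
In particular $g_{ij}\le1+\nu$, so $g'_{ij}\le1$.

(i) Put $h(z)=d(z,p)+w(z)$. Since $x(p)=0$, identity (9) shows that $h(z)=\frac{K-1}{n-1}\|z\|^2+\text{const}$. By (6), $h$ varies by $O(\gamma^3)$ on the union of the open sets. Also,
$$b(y,z)=\frac{h(y)+h(z)}2-\langle y-p,z-p\rangle.\tag{12}$$

We have $\sum_{k\in R}(y_k-p)=Kc(T)-p$ and $\|y_k-p\|\le3$. So the average of $\langle y_k-p,y_l-p\rangle$ over distinct open $k,l$ has absolute value at most
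$$\frac{(K\eta+2)^2+9n}{n(n-1)}=O(\gamma^3),$$
where we used $n\ge\gamma K\ge\gamma/(2\varepsilon)$. By (8), the average of $b(y_k,y_l)$ is $\tau-O(\varepsilon/\gamma^2)$. Averaging (12) now gives $|h-\tau|=O(\gamma^3)$ on all open sets.

Let $g_{ij}\ge\gamma$ and $z\in Z_j(i,y_i)$. By (10) and (12), $\langle y_i-p,z-p\rangle\ge\gamma/2$. For the trial point $a=p+\frac\gamma{18}(y_i-p)$,
$$d(z,a)+w(z)\le h(z)-\frac{\gamma^2}{18}+\frac{\gamma^2}{36}\le\tau.$$
As $a$ is not a certificate, $D<L$.

(ii) Assume $D>L_1$. Let $y$ be one of the first $\ell_i$ points in the $(i,j)$-order, and put $U=Z_j(i,y)$. Then $|U|\ge D$. Put $v=F(U)/|U|\le1$ and $\mu=v+\operatorname{avg}_Uw$.

We first show that $\mu\ge\tau-\nu$. Suppose not. Draw a uniform $z\in U$ and an independent random $\lceil2/\nu\rceil$-mean $a$ of $U$. By (2), the variable $d(z,a)+w(z)$ has mean at most $\tau-\nu/2$. By (11), it is at least $\tau-2$. Markov's inequality shows that it is at most $\tau$ with probability at least $\nu/4$. So, with probability at least $\nu/8$ over $a$, at least $\nu|U|/8\ge L$ points $z$ satisfy this bound. The state would then be favorable, a contradiction.

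Next let $s=\lceil1/(2g'_{ij}+\nu)\rceil\le\lceil1/\nu\rceil$, and let $a$ be a random $s$-mean of $U$. By (1), (2) and (10),
$$\mathbb E\,[d(y,a)+w(y)]=2\operatorname{avg}_{z\in U}b(y,z)-\mu+\frac vs\le\tau-2g_{ij}+2\nu+\frac1s\le\tau-\nu.$$
By (11) and Markov's inequality, $d(y,a)+w(y)\le\tau$ with probability at least $\nu/2$. The point $a$ is a certificate with probability less than $\nu/8$. Thus at least $\frac\nu4D^s$ tuples in $Z_j^s$ have a mean that satisfies $d(y,a)+w(y)\le\tau$ and is not a certificate.

A tuple whose mean is not a certificate is counted for fewer than $L$ points $y$. Summing over the $\ell_i$ choices of $y$ gives
$$\ell_i\,\frac\nu4\,D^s\le L|Z_j|^s,\qquad\text{so}\qquad D\le|Z_j|N^{-\kappa_i/s}.$$
Finally, $1/s\ge2g'_{ij}/(1+2g'_{ij})\ge2(1-2\gamma)g'_{ij}$. ∎

To add up these gains, we assign a potential to every true state. Let $\psi_j=\sqrt{\gamma+\log_N|Z_j|}$ if $j$ is open and $|Z_j|>L_1$, and let $\psi_j=0$ otherwise. Put
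$$S=\sum_j\psi_j,\qquad \Lambda(S)=\int_0^S\frac{\zeta\,d\zeta}{\zeta+E}.$$
No move increases $S$.

**Lemma 3.** *In a hard state there is an open $i$ such that fixing $y_i$ decreases $\Lambda(S)$ by at least $(1-5\gamma)\kappa_i$.*

**Proof.** Let $\Delta_{ij}$ be the decrease of $\psi_j$ when $y_i$ is fixed, and put $r_{ij}=\psi_i\Delta_{ij}/\kappa_i\ge0$. We have $\kappa_i\le\psi_i^2$ and $\gamma\le\psi_j^2\le1+\gamma$. If $\psi_j$ drops to zero, then $r_{ij}\ge\psi_j/\psi_i$. In particular, $r_{ii}\ge1$.

If $g_{ij}\ge\gamma$, Lemma 2(i) gives $r_{ij}\ge\psi_j/\psi_i\ge g'_{ij}\psi_j/\psi_i$.

If $2\nu<g_{ij}<\gamma$, we claim that $r_{ij}\ge(1-2\gamma)g'_{ij}\psi_i/\psi_j$. When $\psi_j$ drops to zero, this follows from $\psi_j^2/\psi_i^2\ge\gamma/(1+\gamma)$. Otherwise, by Lemma 2(ii), $\psi_j^2$ decreases by at least $2(1-2\gamma)g'_{ij}\kappa_i$, and $\Delta_{ij}$ is at least this amount divided by $2\psi_j$.

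Since $g_{ij}=g_{ji}$ and $\psi_i/\psi_j+\psi_j/\psi_i\ge2$, both cases give
$$r_{ij}+r_{ji}\ge2(1-2\gamma)g'_{ij}.$$
This is trivial when $g'_{ij}\le0$. Put $\Delta_i=\sum_j\Delta_{ij}$. By (8), $2\nu K^2\le\gamma E$ and $S\le n\sqrt{1+\gamma}$,
$$\sum_{i\in R}\psi_i\frac{\Delta_i}{\kappa_i}\ge n+(1-2\gamma)^2E\ge(1-4\gamma)(S+E).$$
So some $i$ has $\Delta_i\ge(1-4\gamma)\kappa_i(S+E)/S$.

For this $i$,
$$\Lambda(S)-\Lambda(S-\Delta_i)\ge\min(\Delta_i,\gamma S)\,\frac{(1-\gamma)S}{S+E}.$$
If the minimum is $\Delta_i$, the lemma follows. Otherwise use $S\ge\gamma^{3/2}K$, $K\ge1/(2\varepsilon)$ and $E\le\varepsilon K^2$. The right side is then at least $\gamma^4/(8\varepsilon)\ge1\ge\kappa_i$. ∎

### Accuracy and running time

**Theorem 1.** *For all sufficiently small $\varepsilon$ and all $m\ge1/(2\varepsilon)$, Algorithm $\mathcal A(m,\varepsilon)$ finds a $(1+\varepsilon)$-approximate solution of Problem 2 with probability at least $3/4$. Its running time is*
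$$O(qN^2)+O_\varepsilon\big(N^{\lambda(m,\varepsilon)+O(\varepsilon^{-0.9})}\big).$$

For $m<1/(2\varepsilon)$ one can enumerate all $m$-subsets. So the exponent $1/(2\varepsilon)+O(\varepsilon^{-0.9})$ is attained for every $m$.

**Proof.** By Statement 2, we may assume $V>\gamma$. Fix a sample satisfying Statement 3. Follow true states from the initial one until $n<\gamma K$ or the state is favorable. If some $\ell_i\le L_1$, fix that $y_i$ by a move of rank $\ell_i$. Otherwise the state is hard, and we make the move of Lemma 3, whose rank is $L_1N^{\kappa_i}$.

By (6), each index with positive initial $\psi_j$ has $\|y_j-c\|\ge1-4\eta$. By (5), there are at most $(1+\gamma)VK$ such indices. So initially $S\le(1+2\gamma)VK$. Since $V\le1$ and $K\le m$,
$$\Lambda\big((1+2\gamma)VK\big)\le(1+2\gamma)^2\,V\int_0^1\frac{\zeta\,d\zeta}{\zeta/K+\varepsilon}\le(1+2\gamma)^2\lambda(m,\varepsilon).$$
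By Lemma 3, the numbers $\kappa_i$ used along the path sum to at most
$$\frac{(1+2\gamma)^2}{1-5\gamma}\,\lambda(m,\varepsilon)=\lambda(m,\varepsilon)+O(\varepsilon^{-8/9})\le J.$$

The product of the ranks is therefore at most $N^JL_1^K$, and Step 3 reaches the end of the path. The path does not depend on the random choices of Step 4. By Lemma 1, its last state yields a good candidate with probability at least $0.95$. The overall success probability is at least $0.85\cdot0.95>3/4$.

*Time complexity.* The algorithm needs only squared distances between affine combinations of input points. After the Gram matrix is computed in time $O(qN^2)$, each test takes time $O_\varepsilon(N^{O(1)})$.

There are at most $N^{s_0+1}$ pairs $(x_0,y^0)$ and $O_\varepsilon(1)$ tables. For $k\le K$, at most $X(1+\ln X)^K$ sequences of $k$ positive integers have product at most $X$. Since $L_1=O_\varepsilon(\log N)$, each search visits $O_\varepsilon(N^{J+1})$ states. Step 2, and Step 4 in one state, take time $O_\varepsilon(N^{s_0+O(1)})$. The total exponent is
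$$J+2s_0+O(1)=\lambda(m,\varepsilon)+O(\varepsilon^{-0.9}).\qquad∎$$

**Theorem 2 (main theorem).** *For every sufficiently large integer $t$, Problem 1 has randomized algorithms that always return a feasible subset and, with probability at least $3/4$, achieve the following.*

*(a) On every instance, at least $\lfloor tM^*/(t+1)\rfloor$ points, in time $O(qN^2)+O_t(N^{t/2+O(t^{0.9})})$.*

*(b) On instances with $M^*>t$, at least $tM^*/(t+1)$ points, in time $O(qN^2)+O_t(N^{0.62t})$.*

*(c) On every instance, at least $tM^*/(t+1)$ points, in the time of (b) plus the time to find a minimum-weight $j$-clique in an $N$-vertex graph for each $j\le t$.*

**Proof.** In each part, the output is the largest feasible subset found.

(a) For each $m<t/2$, enumerate all $m$-subsets. For each $m\ge t/2$, run $\mathcal A(m,1/t)$. When $m=\lfloor tM^*/(t+1)\rfloor$, inequality (3) gives $(1+1/t)F_m\le A$, so a successful run is feasible. The time bound follows from $\lambda(m,1/t)\le t/2$.

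(b) For each $M=t+1,\dots,N$, put $k=\lfloor M/(t+1)\rfloor$ and $m=M-k=\lceil tM/(t+1)\rceil$, and run $\mathcal A(m,k/m)$. We have $k\ge1$ and $kt\le m\le(k+1)t$. So $\varepsilon=k/m$ lies in $[1/(2t),1/t]$ and $m\ge1/\varepsilon$, and Theorem 1 applies. For $M=M^*$, inequality (3) gives $(1+k/m)F_m\le A$.

For the running time, note that
$$\lambda(m,k/m)=m\big(1-k\ln(1+1/k)\big).$$
For $k=1$ this is at most $2(1-\ln2)t<0.614t$. For $k\ge2$, the inequality $\ln(1+1/k)\ge2/(2k+1)$ bounds it by $(k+1)t/(2k+1)\le0.6t$. For large $t$, adding $O(t^{0.9})$ leaves the exponent below $0.62t$.

(c) By (1), an optimal $j$-subset is a minimum-weight $j$-clique for the weights $d(y,z)$. Finding these for all $j\le t$ solves Problem 1 exactly when $M^*\le t$. Part (b) covers the other instances. ∎

**Corollary.** *For sufficiently large $t$, the ratio $t/(t+1)$ is achieved on every instance, with probability at least $3/4$, in expected time $O(qN^2)+O_t(N^{0.9994t})$. If all squared distances are integers at most $N^C$ and $t$ is large in terms of $C$, the exponent can be replaced by $0.8t$.*

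**Proof.** For $3\le j\le t$, use the reduction of Nešetřil and Poljak [11]. Split a $j$-clique into three groups of at most $\lceil t/3\rceil$ vertices, and form the tripartite graph of possible groups. Each edge carries the weight between its two groups plus the weight inside the cyclically first one. Overlapping groups get a prohibitive weight. A lightest triangle is then found from one $(\min,+)$-product of order $n'\le N^{\lceil t/3\rceil}$.

For real entries, this product has a Las Vegas algorithm with expected time $O(n'^{\,2.998})$ [9, Theorem 2]. For integer entries bounded by $W$, it takes time $\tilde O(Wn'^{\,\omega})$ [12], where $\omega<2.372$. Substitute these bounds into Theorem 2(c). ∎

## Conclusion, open problems

Up to rounding, any fraction $1-\varepsilon$ of the optimum of Problem 1 can be found with exponent $(1/2+o(1))/\varepsilon$ as $\varepsilon\to0$. For the unrounded ratio $t/(t+1)$, every faster minimum-weight clique algorithm improves the Corollary, down to the exponent $0.62t$. Statement 1 gives a reduction in the opposite direction.

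Three questions remain open.

1. Can the algorithm be derandomized with the same exponent?
2. Can the constant $1/2$ be lowered, or even replaced by $o(1)$?
3. Can a comparable gain be obtained for small $t$?
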